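\documentclass[11pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[top=2.5cm,bottom=3cm]{geometry}
\usepackage{stmaryrd}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\K{\mathbb{K}}
\def\e{\varepsilon}
\def\Cm{\mathcal{C}^-}
\def\Cp{\mathcal{C}^+}
\DeclareMathOperator{\diag}{diag}
\newcommand\norm[1]{\mathopen{\interleave}#1\mathclose{\interleave}}
\newcommand\ex[1]{\langle #1\rangle}
\newcommand\co[1]{\mathopen{\rangle}#1\mathclose{\langle}}
\renewcommand{\labelenumi}{\roman{enumi})}

\title{\bf The exponential cost of localizing eigenspaces by cones}
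\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that an annulus with ratio of radii $\Gamma>1$ splits the spectrum of every member of an $N\times N$ interval matrix. We ask by what factor the uncertainty must be reduced before one cone condition, with arbitrary semi-norms and an arbitrary shift, separates the two groups of eigenvalues for all members. For fixed $\Gamma$ the worst-case factor is $\bigl((\sqrt\Gamma+1)/(\sqrt\Gamma-1)\bigr)^{N/2}$, up to a polynomial in $N$. The lower bound needs only two uncertain entries. If the inner group has a fixed size $k\geq2$, the same formula holds with $\Gamma$ in place of $\sqrt\Gamma$. For $k=1$ the factor is unbounded but polynomial.

\bigskip

\noindent\small{\bf Key words and phrases:} eigenspaces, cone condition, interval matrices, spectral gap, products of rational functions.\\[0.2em]
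{\bf 2020 Mathematics Subject Classification:} 65F15, 65G40, 37D30, 30C10.
\end{abstract}

\section{Introduction}

\subsection{Motivation}

Rigorous information on eigenvalues and invariant subspaces is needed in computer-assisted proofs, in mechanics and in control theory. There the entries of a matrix are usually known only within given bounds, so a claim has to be verified for every member of an interval matrix.

Struski and Tabor \cite{ST} use a cone condition for this purpose. If a matrix is \emph{dominating} with respect to a pair of cones, then an annulus is free of its eigenvalues and the two spectral subspaces lie in the two cones. Their algorithm changes the basis, subtracts an approximate eigenvalue and checks domination in interval arithmetic. With Zgliczy\'nski \cite{STZ} they developed the method for clusters, and showed that it applies whenever a Gerschgorin disc is isolated.

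These are sufficient conditions. One may hope that a better basis, better norms and a better shift would make the method succeed whenever the annulus really is free of eigenvalues, perhaps after a modest reduction of the uncertainty. For nonsingularity of a real $N\times N$ interval matrix the analogous hope is justified: by a theorem of Rump \cite{Rump}, the standard test loses a factor of at most $(3+2\sqrt2)N$. We show that for cones the loss is exponential, and we find the exact base.

The qualitative reason for a loss is known. A common cone controls all products of members of the family, and Bochi and Gourmelon \cite{BG} characterize the existence of an invariant multicone in terms of these products. In control theory, stability under constant perturbations is known to be weaker than stability under time-varying ones, and weaker than the existence of a common quadratic Lyapunov function \cite{CK,PD,RCDP,Sh}. Our example uses a mechanism familiar from that subject, namely that a varying perturbation can transfer a signal from one frequency to another. We know of no earlier determination of how the loss grows with the dimension. To show that the example is extremal we prove a sharp inequality for products of rational functions. It is a relative of the inequalities of Gelfond, Mahler and Boyd for polynomials; see \cite{PR} for these and for the use of potentials in such problems.

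The next subsection states the result. In Section 2 we describe what a common cone implies and how to construct one. Section 3 contains two inequalities for products of resolvent entries. The lower and upper bounds are proved in Section 4. The last section gives an example and a consequence for robust stability.

\subsection{Basic Estimate}

Let $\K=\R$ or $\K=\C$. Absolute values and inequalities for vectors and matrices are understood entrywise, and eigenvalues are counted with algebraic multiplicity. For $A\in M_N(\K)$ and a matrix of radii $\Delta\geq0$ we consider the \emph{interval matrix}
\[
[A,\Delta]:=\{A+E:\ E\in M_N(\K),\ |E|\leq\Delta\}.
\]
Let $0<a<b$ and $1\leq k<N$. We say that $[A,\Delta]$ has the \emph{gap $(a,b)$ of index $k$} if every member has $k$ eigenvalues in $|z|\leq a$, called \emph{inner}, and $N-k$ eigenvalues in $|z|\geq b$. The \emph{ratio} of the gap is $\Gamma=b/a$.

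Following \cite{ST}, a \emph{cone-space} is $\K^N$ with two semi-norms $\co{\cdot}$ and $\ex{\cdot}$ whose maximum $\norm{\cdot}$ is a norm. Its contracting and expanding cones are
\[
\Cm=\{x:\ \co{x}\geq\ex{x}\},\qquad \Cp=\{x:\ \co{x}\leq\ex{x}\}.
\]
We exclude the trivial case $\Cp=\{0\}$. The rates of a matrix $B$ are
\begin{align*}
\co{B}&=\max\{\norm{Bx}:\ \norm{x}\leq1,\ Bx\in\Cm\},\\
\ex{B}&=\min\{\norm{Bx}:\ \norm{x}=1,\ x\in\Cp\},
\end{align*}
and $B$ is \emph{dominating} if $\co{B}<\ex{B}$. The change of basis and the scaling parameter used in \cite{ST} are absorbed in the choice of semi-norms.

\begin{definition}
A \emph{certificate} for an interval matrix with a gap consists of a cone-space and a shift $\sigma\in\K$ with the following property. For every member $B$, the matrix $B-\sigma I$ is dominating, and the eigenvalues $\lambda$ of $B$ with $|\lambda-\sigma|\leq\co{B-\sigma I}$ are exactly the inner ones.

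We denote by $L_{N,k}(\Gamma)$ the infimum of those $L\geq1$ for which $[A,\Delta/L]$ has a certificate whenever $[A,\Delta]\subset M_N(\K)$ has a gap of index $k$ and ratio $\Gamma$.
\end{definition}

Thus $\log_{10}L_{N,k}$ is the number of additional digits of the data that the best possible cone condition may require.

\begin{theorem}\label{main}
Let $\Gamma>1$ and
\[
\alpha=\frac{\sqrt\Gamma+1}{\sqrt\Gamma-1},\qquad \beta=\frac{\Gamma+1}{\Gamma-1}.
\]
There are $c,C,N_0>0$, depending only on $\Gamma$, such that over either field and for $N\geq N_0$:
\begin{enumerate}
\item $\displaystyle c\,\alpha^{N/2}\leq\max_{1\leq k<N}L_{N,k}(\Gamma)\leq CN^5\alpha^{N/2}$;
\item $c\,\beta^{(N-k)/2}\leq L_{N,k}(\Gamma)\leq CN^5(2\Gamma N)^k\beta^{N/2}$ for $2\leq k\leq N-4$;
\item $cN/\log N\leq L_{N,1}(\Gamma)\leq CN^5$.
\end{enumerate}
If only $\sigma=0$ is allowed, then i) and ii) remain true, and ii) holds for $k=1$ as well.
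\end{theorem}

The last sentence concerns the setting of \cite[Corollary 4.1]{ST}, and iii) concerns that of \cite[Algorithm 1.1]{ST}. So a shift removes the exponential loss for one eigenvalue, but already for two eigenvalues it does not even change the base.

\begin{remark}
We do not determine the polynomial factors, and in particular the exact order in iii) is left open. The theorem concerns one cone-space for the whole interval matrix, as in \cite{ST}. It says nothing about methods which subdivide the intervals.
\end{remark}

\section{Cones and Dominating Families}

In this section we collect the consequences of domination and then construct cones from bounds on the resolvent. We write $\mu_1(B)\leq\dots\leq\mu_N(B)$ for the moduli of the eigenvalues of $B$. The first lemma is essentially contained in \cite{ST}. We give a proof because we need it over both fields and for semi-norms without a product structure.

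\begin{lemma}\label{dom}
Fix a cone-space.
\begin{enumerate}
\item If $B$ is dominating, then no $\mu_j(B)$ lies strictly between $\co{B}$ and $\ex{B}$. The number $k$ of indices $j$ with $\mu_j(B)\leq\co{B}$ is the same for all dominating $B$. We call it the index of the cone-space.
\item Let $1\leq k<N$ and let $\mathcal B$ be a compact set of dominating matrices. There are $\vartheta<1$ and $\rho>0$ such that every product $\Pi$ of $n$ members of $\mathcal B$ satisfies
\[
\mu_k(\Pi)\leq\vartheta^n\mu_{k+1}(\Pi),\qquad\mu_{k+1}(\Pi)\geq\rho^n.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
If $0\neq x\in\Cp$ and $Bx\in\Cm$, then $\ex{B}\leq\co{B}$. Hence a dominating $B$ maps $\Cp\setminus\{0\}$ into itself, and $Bx\in\Cm$ implies $x\in\Cm$. For dominating $B,B'$ this gives
\begin{equation}\label{mult}
\co{BB'}\leq\co{B}\cdot\co{B'},\qquad\ex{BB'}\geq\ex{B}\cdot\ex{B'}.
\end{equation}

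An orbit $(B^nx)$ which stays in $\Cm$ satisfies $\norm{B^nx}\leq(\co{B})^n\norm{x}$. Any other orbit enters $\Cp\setminus\{0\}$, and from then on its norm is multiplied by at least $\ex{B}$ in each step. Every $\mu_j(B)$ equals $\lim\norm{B^nx}^{1/n}$ for some $x\in\K^N$, so it cannot lie between the rates.

Let $V^-(B)$ and $V^+(B)$ be the spectral subspaces of the smaller and the larger eigenvalues. The growth just described shows that $V^-(B)\subset\Cm$. If $x\in V^+(B)\cap\Cm$, then the backward iterates $x_n\in V^+(B)$ of $x$ lie in $\Cm$, so $\norm{x}\leq(\co{B})^n\norm{x_n}\to0$. Therefore $V^-(B')\cap V^+(B)=\{0\}$ for any dominating $B,B'$. This gives $\dim V^-(B')\leq\dim V^-(B)$, and i) follows by symmetry.

The rate $\ex{B}$ is continuous in $B$. The rate $\co{B}$ is upper semicontinuous, because $\Cm$ is closed. So on $\mathcal B$ we have $\ex{B}\geq\rho>0$ and $\co{B}\leq\vartheta\ex{B}$ with $\vartheta<1$. Now ii) follows from \eqref{mult} and i).
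\end{proof}

From now on $R(z)=(zI-A)^{-1}$. By a \emph{cycle} we mean a sequence of distinct indices $j_1,\dots,j_m\in\{1,\dots,N\}$, $m\geq1$, with the convention $j_0=j_m$. The next proposition combines the usual adapted norms of hyperbolic dynamics with a small-gain argument.

\begin{proposition}\label{cert}
Let $r>0$, $\zeta>0$ and $0<\e\leq1/2$. Suppose that $A$ has eigenvalues on both sides of the annulus $U=\{z:\ \bigl||z|-r\bigr|\leq\e r\}$ and none in it. Put
\begin{equation}\label{Mij}
M_{ij}=\max\{|e_i^TR(z)u|:\ z\in U,\ u\in\K^N,\ |u|\leq\Delta e_j\},
\end{equation}
and assume that $M_{j_0j_1}\cdots M_{j_{m-1}j_m}\leq\zeta^m$ for every cycle. If $L\geq4N\zeta/\e$, then in a suitable cone-space
\[
\co{B}<r<\ex{B}\quad\text{for all }B\in[A,\Delta/L].
\]
\end{proposition}

\begin{proof}
Dividing $A$ and $\Delta$ by $r$, we may assume that $r=1$. Let $w_i$ be the supremum of $\prod_{s=1}^n(M_{i_{s-1}i_s}/\zeta)$ over all sequences $i=i_0,i_1,\dots,i_n$ with $n\geq0$. Removing a cycle does not decrease such a product. Hence $1\leq w_i<\infty$ and $M_{ij}w_j\leq\zeta w_i$. In the Euclidean norm $\|x\|^2=\sum|x_i/w_i|^2$ we get, for $E\in M_N(\K)$ with $|E|\leq\Delta/L$,
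\begin{equation}\label{gain}
\|R(z)E\|\leq N\zeta/L\leq\e/4\qquad(z\in U).
\end{equation}

Let $P_1,P_2$ be the spectral projections of $A$ for $|z|<1$ and $|z|>1$, and let $A_1,A_2$ be the restrictions of $A$ to their ranges. With $\theta=1/(1+\e)$ define
\[
\co{x}=\Bigl(\sum_{n\geq0}\theta^{-2n}\|A_1^nP_1x\|^2\Bigr)^{1/2},\qquad
\ex{x}=\Bigl(\sum_{n\geq0}\theta^{-2n}\|A_2^{-n}P_2x\|^2\Bigr)^{1/2}.
\]
The series converge, and
\[
\|x\|\leq2\norm{x},\qquad\co{Ax}\leq\theta\co{x},\qquad\ex{A_2^{-1}P_2x}\leq\theta\ex{x}.
\]
In $U$ we have
\[
R(z)=\sum_{n\geq0}z^{-n-1}A_1^nP_1-\sum_{n\geq0}z^nA_2^{-n-1}P_2.
\]
Apply Parseval's identity to $R(z)Ex$ on the circles $|z|=\theta$ and $|z|=1/\theta$, which lie in $U$. By \eqref{gain}, both $\co{Ex}$ and $\ex{A_2^{-1}P_2Ex}$ are at most $\frac\e4\|x\|\leq\frac\e2\norm{x}$.

Let $y=(A+E)x$. Since $P_2x=A_2^{-1}P_2(y-Ex)$, we obtain
\[
\co{y}\leq(\theta+\tfrac\e2)\norm{x},\qquad\ex{x}\leq\theta\ex{y}+\tfrac\e2\norm{x}.
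\]
Use the first inequality for $y\in\Cm$ and the second for $x\in\Cp$. This gives
\[
\co{A+E}\leq\theta+\tfrac\e2<1<(1-\tfrac\e2)/\theta\leq\ex{A+E}.\qedhere
\]
\end{proof}

\section{Products of Resolvent Entries}

In Proposition \ref{cert} each factor along a cycle is evaluated at its own point $z$. A gap gives direct control only when all factors are evaluated at the same point. In this section we establish that control and then find the price of using different points.

The idea of detecting singular members through cycles is due to Rump \cite{Rump}. We need a version in which $z$ is complex even if the perturbations are real.

\begin{lemma}\label{cycle}
Let $[A,\Delta]$ have the gap $(1,\Gamma)$. Take a cycle $j_1,\dots,j_m$ and vectors $u_s\in\K^N$ with $|u_s|\leq\Delta e_{j_s}$, and put $g_s(z)=e_{j_{s-1}}^TR(z)u_s$. Then for $1<|z|<\Gamma$
\[
|g_1(z)\cdots g_m(z)|\leq\Bigl(\frac{Cm^2}{d(z)}\Bigr)^m,\qquad d(z):=\min(|z|-1,\Gamma-|z|),
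\]
where $C$ depends only on $\Gamma$.
\end{lemma}

\begin{proof}
Let $G(z)=[e_{j_s}^TR(z)u_t]_{1\leq s,t\leq m}$. For $\delta\in\C^m$ put
\[
W(\delta,z)=\det\bigl(I-\diag(\delta)G(z)\bigr)=\frac{\det\bigl(zI-A-\sum_t\delta_tu_te_{j_t}^T\bigr)}{\det(zI-A)}.
\]
This function is affine in each $\delta_t$. Since the $j_t$ are distinct, the gap implies that it does not vanish when $\delta\in\K^m$, $\max|\delta_t|\leq1$ and $1<|z|<\Gamma$.

First we show that $W$ has no zeros in a smaller complex polydisc. Let $\delta\in[-1,1]^m$ have $\delta_t=0$, and write
\[
W(\delta+\tau e_t,z)=W(\delta,z)\bigl(1-\tau g(z)\bigr),
\]
where $g$ is holomorphic in the annulus. If $\K=\C$, then $|g|<1$. If $\K=\R$, then $g$ omits the real numbers of modulus at least $1$. In that case $h=\operatorname{Re}(1-g^2)^{-1/2}$ is positive and harmonic. Moreover $h\geq1$ at the point $(1+\Gamma)/2$, where $g$ is real. Apply Harnack's inequality along the middle circle, and then in a disc of radius $(\Gamma-1)/2$ centred on that circle. We get $h(z)\geq c\,d(z)$ with $c=c(\Gamma)>0$, so $|1-g(z)^2|\leq(c\,d(z))^{-2}$. For both fields we conclude that $1+|g(z)|\leq K:=C/d(z)$.

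Fix $z$ and a set $S\subset\{1,\dots,m\}$. Changing one coordinate at a time, we find that $|W(\delta,z)|\leq K^{|S|}$ whenever $\delta_t=\pm1$ on $S$ and $\delta_t=0$ elsewhere. Averaging $W(\delta,z)\prod_{t\in S}\delta_t$ over these signs shows that the coefficient of $\prod_{t\in S}\delta_t$ in $W$ has modulus at most $K^{|S|}$. Therefore
\begin{equation}\label{poly}
|W(\delta,z)-1|\leq\Bigl(1+\frac1{2m}\Bigr)^m-1<1\quad\text{for }\delta\in\C^m,\ \max|\delta_t|\leq\frac1{2mK}.
\end{equation}

Now suppose that $\zeta:=|g_1(z)\cdots g_m(z)|^{1/m}>0$. After a diagonal similarity of $G=G(z)$, which does not change $W$, we have $|G_{s-1,s}|=\zeta$ for all $s$ modulo $m$. Choose $x_1,\dots,x_m$ independently and uniformly on the unit circle. Conditioning on all coordinates except $x_s$, we see that $|(Gx)_{s-1}|<\zeta/m$ has probability at most $\frac1\pi\arcsin\frac1m\leq\frac1{2m}$. So for some $x$ all coordinates of $Gx$ have modulus at least $\zeta/m$. With $\delta_s=x_s/(Gx)_s$ we have $\diag(\delta)Gx=x$, and hence $W(\delta,z)=0$. By \eqref{poly}, $\zeta\leq2m^2K$.
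\end{proof}

The following inequality produces the exact bases in Theorem \ref{main}.

\begin{theorem}\label{prod}
Let $0<q<1$ and $\Omega=\{q<|z|<1/q\}$. Let $g_i=p_i/\chi$ for $i=1,\dots,m$, where the $p_i$ are polynomials of degree at most $N$ and $\chi$ is a polynomial without zeros in $\overline\Omega$. If $\bigl||z_i|-1\bigr|\leq\e\leq(1-q)/2$ for all $i$, then
\[
\prod_{i=1}^m|g_i(z_i)|\leq\biggl[\Bigl(\frac{1+q}{1-q}\Bigr)^{N/2}e^{4N\e/(1-q)}\biggr]^m\max_{\overline\Omega}|g_1\cdots g_m|.
\]
\end{theorem}

\begin{proof}
We may assume that no $p_i$ is identically zero. Let $\nu$ be the average of the harmonic measures of $\Omega$ at $z_1,\dots,z_m$, and put
\[
h_i(w)=\log|z_i-w|-\int\log|z-w|\,d\nu(z).
\]
Since $\log|\chi|$ is harmonic near $\overline\Omega$, we have $m\int\log|\chi|\,d\nu=\sum_i\log|\chi(z_i)|$. Thus the denominator cancels, and
\begin{equation}\label{zeros}
\sum_i\log|g_i(z_i)|-\int\log|g_1\cdots g_m|\,d\nu=\sum_i\sum_{p_i(w)=0}h_i(w),
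\end{equation}
where zeros are counted with multiplicity.

The measure $\nu$ has a bounded density on $\partial\Omega$, so its potential is continuous. For $w\notin\overline\Omega$, and by continuity for $w\in\partial\Omega$,
\[
h_i(w)=\frac1m\sum_j\log\frac{|z_i-w|}{|z_j-w|}.
\]
The function $h_i$ is subharmonic in $\Omega$ and harmonic outside $\overline\Omega$, including at infinity, where it vanishes. Hence it attains a nonnegative global maximum at some $w_i\in\partial\Omega$. The right side of \eqref{zeros} is therefore at most $N\sum_ih_i(w_i)$.

Replace each $z_j$ by $\xi_j=z_j/|z_j|$. As $|\xi_j-w_i|\geq1-q$, this changes $\log|z_j-w_i|$ by at most $2\e/(1-q)$. The quotients $|\xi_i-w|/|\xi_j-w|$ are invariant under $w\mapsto1/\bar w$, so we may then take $w_i=q\eta_i$ with $|\eta_i|=1$. It remains to prove that
\begin{equation}\label{cov}
\frac1{m^2}\sum_{i,j}\log\frac{|\xi_i-q\eta_i|}{|\xi_j-q\eta_i|}\leq\frac\Lambda2,\qquad\Lambda:=\log\frac{1+q}{1-q}.
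\end{equation}

On the unit circle consider the kernel
\[
Q(\xi,\eta)=\log\frac{1+q}{|\xi-q\eta|}=\log(1+q)+\sum_{n\geq1}\frac{q^n}{n}\operatorname{Re}(\xi^n\bar\eta^n).
\]
The first expression shows that $Q\geq0$ and $Q(\xi,\xi)=\Lambda$. The second shows that $Q(\xi,\eta)=\Phi(\xi)\cdot\Phi(\eta)$ for a map $\Phi$ into a real Hilbert space. Put $X_i=\Phi(\xi_i)$ and $Y_i=\Phi(\eta_i)$, let $X$ and $Y$ be their averages, and let $T=\frac1m\sum_iX_i\cdot Y_i\geq0$. The left side of \eqref{cov} equals $X\cdot Y-T$. By convexity,
\[
X\cdot Y\leq\frac14\|X+Y\|^2\leq\frac1{4m}\sum_i\|X_i+Y_i\|^2=\frac\Lambda2+\frac T2,
\]
which proves \eqref{cov}.
\end{proof}

\begin{example}
For $\e=0$, $m=2$ and even $N$ the constant cannot be improved. Take $g_1=\bigl((z+t)/(z-t)\bigr)^{N/2}$, $g_2=1/g_1$, $z_1=1$, $z_2=-1$, and let $t\uparrow q$.
\end{example}

\section{The Main Results}

In this section we prove Theorem \ref{main}. We begin by building a matrix from a pair of mutually inverse functions like those in the last example.

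Fix $0<a<b$ and integers $\kappa\geq0$, $\ell\geq1$. Put $n=\kappa+\ell+1$ and
\[
\chi(z)=(z-a)^\kappa(z-b)^\ell(z-2b),\qquad\psi(z)=(z+a)^\kappa(z+b)^\ell,\qquad\varphi=\chi/\psi.
\]
List the zeros of $\psi$ as $\tau_2,\dots,\tau_n$ and let $\psi_j(z)=\prod_{i>j}(z-\tau_i)$. The polynomials $\psi_1=\psi,\psi_2,\dots,\psi_n=1$ have degrees $n-1,\dots,0$. Hence $z\psi-\chi=\sum_jh_j\psi_j$ with real $h_j$. Define
\[
H=\begin{bmatrix}
h_1&h_2&\cdots&h_n\\
1&\tau_2&&\\
&\ddots&\ddots&\\
&&1&\tau_n
\end{bmatrix},\qquad
H(s,t)=\begin{bmatrix}H&s\,e_1e_1^T\\[0.2em] t\,e_1e_1^T&-H\end{bmatrix}.
\]
The vector $v(z)=(\psi_1(z),\dots,\psi_n(z))^T/\psi(z)$ has first coordinate $1$, and $(zI-H)v(z)=\varphi(z)e_1$. Consequently, for $x,y\geq0$,
\begin{equation}\label{two}
H\bigl(\varphi(x),-\varphi(y)\bigr)\begin{bmatrix}v(x)\\v(y)\end{bmatrix}=\begin{bmatrix}x\,v(x)\\-y\,v(y)\end{bmatrix}.
\end{equation}
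We also get $e_1^T(zI-H)^{-1}e_1=1/\varphi(z)$, so $\det(zI-H)=\chi(z)$ by Cramer's rule. Since $\varphi(z)\varphi(-z)=4b^2-z^2$, the Schur complement formula gives
\begin{equation}\label{char}
\begin{split}
\det\bigl(zI-H(s,t)\bigr)&=\det(zI-H)\det(zI+H)\Bigl(1+\frac{st}{\varphi(z)\varphi(-z)}\Bigr)\\
&=(z^2-a^2)^\kappa(z^2-b^2)^\ell(z^2-4b^2-st).
\end{split}
\end{equation}
Thus only two eigenvalues depend on $s$ and $t$. For $|s|,|t|\leq b$ these two have modulus at least $\sqrt3\,b$. A common cone, however, can exist only for much smaller $s$ and $t$.

\begin{proposition}\label{low}
Let $\sigma\in\K$, and let $D$ be a real diagonal matrix with a diagonal entry $d$ such that $0<|d|<b$ and $d\operatorname{Re}\sigma\leq0$. Suppose that all the matrices
\[
B(s,t)=\bigl(D\oplus H(s,t)\bigr)-\sigma I,\qquad s,t\in\K,\quad|s|,|t|\leq\delta,
\]
are dominating in one cone-space, and that $|d-\sigma|\leq\co{B(0,0)}<\min(|b-\sigma|,|b+\sigma|)$. Then
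\[
\delta<\max_{|d|\leq x\leq b}|\varphi(x)|.
\]
\end{proposition}

\begin{proof}
Let $k$ be the index of the cone-space. The numbers $d-\sigma$ and $\pm b-\sigma$ are eigenvalues of $B(0,0)$, so both groups of eigenvalues are nonempty. For $\omega\in\K$ with $|\omega|=1$ let $S_\omega=I\oplus I\oplus\omega I$, where the last block corresponds to $-H$. We claim that
\begin{equation}\label{gap}
\mu_k\bigl(S_\omega B(s,t)\bigr)<\mu_{k+1}\bigl(S_\omega B(s,t)\bigr)\qquad(|s|,|t|\leq\delta).
\end{equation}
Indeed, $S_\omega^{-j}B(s,t)S_\omega^j=B(\omega^js,\omega^{-j}t)$. So if $\omega^p=1$, then $(S_\omega B(s,t))^p$ is a product of $p$ members of the family. By Lemma \ref{dom}, the matrix $S_\omega B(s,t)$ then satisfies $\mu_k\leq\vartheta\mu_{k+1}$ and $\mu_{k+1}\geq\rho$. Roots of unity are dense among the admissible $\omega$, so these two inequalities hold for all of them. This proves \eqref{gap}.

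Assume that the conclusion is false. Write $\sigma=\sigma_1+i\sigma_2$, and put
\[
\xi_0=|d|+|\sigma_1|=|d-\sigma_1|,\qquad\xi_1=b-|\sigma_1|.
\]
The hypothesis gives $\xi_0<|\xi_1|$. As $-\xi_1<\xi_0$, this means that $\xi_0<\xi_1$. For $\xi\in[\xi_0,\xi_1]$ the numbers $x=\xi+\sigma_1$ and $y=\xi-\sigma_1$ lie in $[|d|,b]$. Put
\[
\omega=\frac{x-\sigma}{-y-\sigma}=\frac{\xi-i\sigma_2}{-\xi-i\sigma_2},\qquad Z(\xi)=S_\omega B\bigl(\varphi(x),-\varphi(y)\bigr).
\]
Here $|\omega|=1$, and $\omega=-1$ if $\K=\R$. By \eqref{two}, $x-\sigma$ is an eigenvalue of $Z(\xi)$. So is $d-\sigma$. By \eqref{gap}, the continuous function
\[
r(\xi)=\tfrac12\bigl(\mu_k(Z(\xi))+\mu_{k+1}(Z(\xi))\bigr)
\]
never equals the modulus of an eigenvalue of $Z(\xi)$.

At $\xi=\xi_1$ one of $x,y$ equals $b$, and $\varphi(b)=0$. Thus $Z(\xi_1)$ is block triangular, and its eigenvalues have the same moduli as those of $B(0,0)$. At this point $|x-\sigma|=|y+\sigma|$ is one of the numbers $|b\mp\sigma|$, so
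\[
|d-\sigma|<r(\xi)<|x-\sigma|.
\]
By continuity these inequalities hold on the whole interval. But at $\xi=\xi_0$ we have $|x-\sigma|=|d-\sigma|$, a contradiction.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem \ref{main}]
Let $b=\Gamma a$ and $A=D\oplus H(0,0)$. Give radius $b$ to the two entries occupied by $s$ and $t$, and radius $0$ to all other entries unless stated otherwise. In each case we specify some diagonal entries of $D$ and append entries equal to $b$ until $A$ has size $N$. By \eqref{char}, $[A,\Delta]$ has the gap $(a,b)$. Suppose that $[A,\Delta/L]$ has a certificate. We apply Proposition \ref{low} with $\delta=b/L$.

i) Take $\kappa=\ell=\lfloor N/4\rfloor-1$ and give $D$ the entries $a$ and $-a$. Whatever the shift, one of them can serve as $d$. For $a\leq x\leq b$,
\[
\frac{(x-a)(b-x)}{(x+a)(b+x)}=\frac{a+b-(x+ab/x)}{a+b+(x+ab/x)}\leq\frac{a+b-2\sqrt{ab}}{a+b+2\sqrt{ab}}=\alpha^{-2}.
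\]
Hence $|\varphi|\leq2b\,\alpha^{-2\kappa}$ on $[a,b]$, and
\begin{equation}\label{explicit}
L>\tfrac12\alpha^{2\kappa}\geq\tfrac12\alpha^{N/2-4}.
\end{equation}

ii) Take $\kappa=0$ and $\ell=\lfloor(N-k)/2\rfloor-1$. Give $D$ exactly $k$ entries from $\{a,-a\}$, using both signs if $k\geq2$. If $k=1$ and $\sigma=0$, the single entry serves as $d$. On $[a,b]$ we have $|\varphi|\leq2b\,\beta^{-\ell}$, so $L>\frac12\beta^\ell$.

iii) Take $\kappa=0$ and $\ell=\lfloor(N-1)/2\rfloor-1$. Give $D$ one entry $0$, and assign radius $a$ to it. In $[A,\Delta/L]$ fix this entry at $d=\pm a/L$, with $d\operatorname{Re}\sigma\leq0$. Since $(b-x)/(b+x)\leq e^{-2x/b}$ on $[0,b]$, we obtain $1/L<2e^{-2\ell/(\Gamma L)}$. Thus $L\log(2L)>2\ell/\Gamma$, which implies $L\geq cN/\log N$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem \ref{main}]
After scaling, the gap is $(1,\Gamma)$. Let $N$ be large, and let $C$ denote constants depending only on $\Gamma$. We use Proposition \ref{cert} with $\e=1/N$, so that $L=4N^2\zeta$ suffices. The product of the numbers \eqref{Mij} along a cycle equals $\prod_s|g_s(z_s)|$ for some $z_s\in U$ and some $g_s$ as in Lemma \ref{cycle}. These functions have the common denominator $\det(zI-A)$ and numerators of degree less than $N$. We apply Theorem \ref{prod} in the variable $(z-\sigma)/r$.

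i) Take $\sigma=0$, $r=\sqrt\Gamma$ and $q=(1+1/N)/\sqrt\Gamma$. On $qr\leq|z|\leq r/q$ we have $d(z)\geq1/(N+1)$, so $|g_1\cdots g_m|\leq(CN^3)^m$ there by Lemma \ref{cycle}. Moreover $(1+q)/(1-q)\leq\alpha(1+C/N)$. By Theorem \ref{prod} we can take $\zeta=CN^3\alpha^{N/2}$. Since $1<r<\Gamma$, the resulting cone-space is a certificate.

ii) Here any $k\geq1$ is allowed. Let $\chi_1$ be the monic polynomial whose zeros are the inner eigenvalues of $A$. The functions $\tilde g_s=\chi_1g_s$ have the same numerators as before, and a common denominator without zeros in $|z|<\Gamma$. By Lemma \ref{cycle} and the maximum principle,
\[
|\tilde g_1\cdots\tilde g_m|\leq\bigl(CN^3(2\Gamma)^k\bigr)^m\quad\text{for }|z|\leq\Gamma-1/N.
\]
Take $\sigma=0$, $r=1+3/N$ and $q=r/(\Gamma-1/N)$. Then $(1+q)/(1-q)\leq\beta(1+C/N)$. On $U$ we have $|z|\geq1+1/N$, and hence $|g_s|\leq N^k|\tilde g_s|$. Theorem \ref{prod}, applied to the $\tilde g_s$, allows $\zeta=CN^3(2\Gamma N)^k\beta^{N/2}$. Again $1<r<\Gamma$, so we get a certificate.

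iii) Let $\sigma$ be the inner eigenvalue of $A$. It belongs to $\K$, because it is the only inner eigenvalue. With $\tilde g_s=(z-\sigma)g_s$, Lemma \ref{cycle} and the maximum principle give $|\tilde g_1\cdots\tilde g_m|\leq(CN^2)^m$ on the disc $|z|\leq(1+\Gamma)/2$. This disc contains the disc $|z-\sigma|\leq(\Gamma-1)/2$. Take $q=1/N$ and $r=(\Gamma-1)/(2N)$, and centre $U$ at $\sigma$. The bracket in Theorem \ref{prod} is now bounded, and $|g_s|\leq CN|\tilde g_s|$ on $U$. So Proposition \ref{cert} applies to $A-\sigma I$ with $\zeta=CN^3$. By Lemma \ref{dom}, every member of $[A,\Delta/L]$ has exactly one eigenvalue in $|z-\sigma|<r$. It is the inner one, since $1+r<\Gamma$.
\end{proof}

\section{Applications}

We first show the size of the obstruction in numbers.

\begin{example}
Let $a=1$ and $b=4$, so that $\alpha=3$. For $\kappa=\ell=1$ the construction gives
\[
H=\begin{bmatrix}18&-130&480\\1&-1&0\\0&1&-4\end{bmatrix}.
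\]
The $8\times8$ matrices $\diag(1,-1)\oplus H(s,t)$ have no eigenvalue in $1<|z|<4$ for $|s|,|t|\leq4$. By \eqref{explicit} there is no certificate for the range $|s|,|t|\leq8/9$.

For $\kappa=\ell=18$ we get matrices of size $76$. The same annulus is free of eigenvalues for $|s|,|t|\leq4$, and $74$ eigenvalues do not move at all. Yet there is no certificate even for the range $|s|,|t|\leq10^{-16}$, because $8\cdot3^{-36}<10^{-16}$.
\end{example}

\begin{remark}
Jordan blocks, which are excluded in \cite[Remark 1.1]{ST}, are not the cause of the loss. In $\chi$ and $\psi$ replace the repeated values $a$ and $b$ by distinct nearby numbers $a_j<a$ and $b_j\geq b$, keeping $b_1=b$. Separate the remaining coincidences by moving entries of $D$ slightly, away from the gap. Formula \eqref{char} holds with the factors $z^2-a_j^2$ and $z^2-b_j^2$. The proof of Proposition \ref{low} is unchanged, and $\varphi$ changes arbitrarily little on $[0,b]$. So the lower bounds hold for interval matrices all of whose members have only simple eigenvalues.
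\end{remark}

\begin{remark}
Unequal radii, on the other hand, are essential. If all entries of $\Delta$ are equal, then $M_{ij}=M_{ii}$ in \eqref{Mij}. For the gap $(1,\Gamma)$ take $r=(1+\Gamma)/2$ and $\e r=(\Gamma-1)/4$. Lemma \ref{cycle} with $m=1$ gives $M_{ii}\leq C$, so $L=CN$ suffices by Proposition \ref{cert}.
\end{remark}

Finally, we obtain the exact exponential rate in a comparison of constant and time-varying perturbations of a stable matrix.

\begin{corollary}
Let $0<a<1$ and $\gamma=(1+a)/(1-a)$. There are $c,C>0$, depending only on $a$, such that the following holds for large $N$.
\begin{enumerate}
\item If every member of $[A,\Delta]\subset M_N(\K)$ has spectral radius at most $a$, and $L\geq CN^5\gamma^{N/2}$, then all members of $[A,\Delta/L]$ are strict contractions in one Euclidean norm.
\item There is an interval matrix satisfying the same spectral assumption such that, for $L=c\,\gamma^{N/2}$, the product of some two members of $[A,\Delta/L]$ has the eigenvalue $1$.
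\end{enumerate}
\end{corollary}

\begin{proof}
The interval matrix $[A\oplus a^{-1},\Delta\oplus0]$ has the gap $(a,1/a)$, for which $\alpha=\gamma$. The proof of the upper bound i) gives, after dividing the radii by $L$, a cone-space in which $\co{B}<1$ for all members $B$. The subspace $\K^N\times\{0\}$ is invariant under all of them. On it the expanding semi-norm vanishes and the contracting one is a Euclidean norm. This proves i).

For ii), construct $H$ from $\chi(z)=z(z-a)^\kappa$ and $\psi(z)=(z+a)^\kappa$, where $\kappa=\lfloor N/2\rfloor-1$. The computation \eqref{char} now gives $(z^2-a^2)^\kappa(z^2-st)$. So $H(s,t)$ has spectral radius at most $a$ for $|s|,|t|\leq a$. If $N$ is odd, append a zero row and column. Let $s=\varphi(1)=\gamma^{-\kappa}$ and $v=v(1)$. Then $H(s,-s)$ maps $(v,v)$ to $(v,-v)$, and $H(-s,s)$ maps it back. Both matrices remain members as long as $L\leq a\gamma^\kappa$.
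\end{proof}

\end{document}
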